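\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convergence of Extra Gradient AMSGrad:\\ One Short Proof for the Standard and One-sided MVI Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-type methods are the usual optimizers for generative adversarial networks, but momentum and a changing preconditioner make them awkward to analyze. Dou and Li gave convergence rates for Extra Gradient AMSGrad under the Minty variational inequality (MVI) condition, and for a variant with dual rate decay under a one-sided MVI condition. We derive both theorems from a single one-step inequality. The change in squared distance to the solution is bounded by a convex quadratic that is fixed before the second gradient is sampled. As a result, the two half-steps never have to be compared, and the difference between their preconditioners produces no error term. The proof is self-contained, covers the whole stated range of learning rates, and gives bounds that are term by term no larger than the original ones.
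\end{abstract}

\section{Introduction}

Adam \cite{adam} and its relatives combine a moving average of gradients with a coordinate-wise rescaling. They are widely used to train generative adversarial networks (GANs), a non-convex non-concave min-max problem. Dou and Li \cite{douli} observed that in successful training the generator's gradient can tend to zero while the discriminator's stays large. To explain this, they showed that Extra Gradient AMSGrad (AMSGrad-EG) finds an approximate stationary point under the MVI condition. They also showed that its version with dual rate decay (AMSGrad-EG-DRD) makes the generator's gradient small when the condition is imposed on the generator alone.

An iteration of either method moves from $z_{t-1}$ to a shadow point $\hat z_t$ with a preconditioner $H_t$. It then moves from $z_{t-1}$ to the next iterate $z_t$ with a second preconditioner $\hat H_t$. The technical core of \cite{douli} is an estimate of the distance between $\hat z_t$ and $z_t$. That estimate leaves an error involving $\hat H_t^{-1}-H_t^{-1}$, and a further lemma sums these errors along the trajectory. We show that both steps can be omitted. The paper makes three contributions.

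\begin{itemize}
\item \textbf{No comparison of the half-steps.} If the change in squared distance to the solution is expanded around $z_{t-1}$, then $\hat H_t^{-1}$ occurs only in one nonnegative quadratic term. There we replace it by the larger matrix $H_t^{-1}$. This leaves a convex quadratic $f$ evaluated at the momentum. Convexity separates the old momentum from the new gradient, and the noise in the new gradient adds only its variance. At the true gradient, the MVI condition bounds $f$ by a difference of two squares.

\item \textbf{One proof for both theorems.} The maximizing player enters only through the length of its shadow step. The theorem under the standard MVI condition is the case in which all coordinates are placed in the first block.

\item \textbf{The statements in full.} We obtain the bounds of \cite{douli} as printed, for all $\eta\leqslant\delta/(3L)$, with fewer terms and without their $\ell_\infty$ assumption on the oracle.
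\end{itemize}

The entire proof is Appendix \ref{app-proof}. It consists of two short lemmas and a telescoping sum.

\section{Background and Related Works}

We review the closest results and identify the ideas that we borrow. No result from this section is assumed in the proof.

\subsection{Adaptive Gradient Methods}

AMSGrad \cite{reddi} modifies Adam so that the preconditioner never decreases. Squared distances in such a sequence of metrics telescope up to a trace. This argument is familiar from AdaGrad \cite{duchi} and is also used in \cite{reddi,douli}; we keep it unchanged.

Replacing a preconditioner by one that does not depend on the current sample is a standard device in minimization \cite{ward,defossez}. There it acts on a linear term and requires a correction. Here it acts on a quadratic term of the right sign and requires none. We also write the previous momentum in terms of the previous displacement, as in \cite[Section 3.1]{alacaoglu}.

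\subsection{Min-max Optimization}

The extra-gradient method, and its analysis by a difference of squares, are due to Korpelevich \cite{korpelevich}. Rates beyond the monotone case appear in \cite{dang}, and with mini-batches in \cite{iusem}. The limiting argument showing that the vector field vanishes at an interior MVI solution goes back to Minty \cite{minty}.

\subsection{Convergence Proofs for Adaptive Min-max Algorithms}

Liu et al.\ \cite{liu} analyze Optimistic AdaGrad, and Beznosikov et al.\ \cite{beznosikov} analyze extra-gradient methods with several scalings. In both works the algorithm uses the same preconditioner in the two half-steps and has no moving average of gradients. Barazandeh et al.\ \cite{barazandeh} allow momentum and two preconditioners in a single-call method. Like Dou and Li, they sum the variation of the preconditioner in a separate lemma. Table \ref{tab} compares these settings. For the two algorithms studied here, the only earlier proof we know is that of \cite{douli}.

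\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Preconditioners per iteration & Momentum & Condition\\
\hline
\cite{liu} & one & none & MVI\\
\cite{beznosikov} & one & none or negative & MVI\\
\cite{barazandeh} & two, difference estimated & Adam-type & MVI\\
\cite{douli} & two, difference estimated & Adam-type & MVI, one-sided MVI\\
This paper & two, no such estimate & Adam-type & MVI, one-sided MVI\\
\hline
\end{tabular}
\caption{Analyses of adaptive methods for non-convex non-concave problems.}
\label{tab}
\end{table}

\section{Main Results}

We state the assumptions, then each algorithm followed by its theorem. The algorithms and the one-sided condition are those of \cite{douli}.

\subsection{Problem Setting and Assumptions}

The problem is $\min_x\max_y\phi(x,y)$ with $z=(x,y)\in\R^{n_1}\times\R^{n_2}=\R^d$. Its vector field is
\[
V=(V_x,V_y)=(-\nabla_x\phi,\nabla_y\phi).
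\]
Neither algorithm projects, so the domain is all of $\R^d$, as it is in \cite[Appendix A]{douli}. Smaller domains are treated in Appendix \ref{app-domain}. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_A^2=\ip{w}{Aw}$.

\begin{Assumption}\label{as-basic}~\\
(1) $V$ is $L$-Lipschitz.\\
(2) The oracle satisfies $\E V(z;\xi)=V(z)$ and $\E\|V(z;\xi)-V(z)\|^2\leqslant\sigma^2$.\\
(3) $\|V(z;\xi)\|\leqslant G$ almost surely.\\
(4) The iterates $z_t$ and the point $z^*$ below have norm at most $D$.
\end{Assumption}

\begin{Assumption}[Standard MVI condition]\label{as-mvi}
Some $z^*$ satisfies $\ip{V(z)}{z-z^*}\leqslant0$ for all $z$.
\end{Assumption}

\subsection{Extra Gradient AMSGrad (AMSGrad-EG)}

In Algorithm \ref{alg}, squares, roots and maxima of vectors are taken coordinate-wise. Every batch consists of fresh independent samples.

\begin{algorithm}[!ht]
\caption{AMSGrad-EG \cite{douli}}\label{alg}
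\textbf{Input:} $z_0$; $\hat m_0=\hat v_0=0$; $\eta,\delta>0$; $\beta_{1t},\beta_2\in[0,1]$; batch sizes $M_t$.\\
\textbf{Output:} $z$ drawn uniformly from $z_0,\ldots,z_{N-1}$.
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,N$}
\STATE Let $g_{t-1}$ be the mean of $M_t$ oracle calls at $z_{t-1}$, and $m_t=\beta_{1t}\hat m_{t-1}+(1-\beta_{1t})g_{t-1}$.
\STATE $v_t=\max(\beta_2\hat v_{t-1}+(1-\beta_2)g_{t-1}^2,\hat v_{t-1})$, \quad $H_t=\delta I+\mathrm{Diag}(\sqrt{v_t})$.
\STATE (Shadow step) $\hat z_t=z_{t-1}+\eta H_t^{-1}m_t$.
\STATE Let $\hat g_t$ be the mean of $M_t$ oracle calls at $\hat z_t$, and $\hat m_t=\beta_{1t}m_t+(1-\beta_{1t})\hat g_t$.
\STATE $\hat v_t=\max(\beta_2v_t+(1-\beta_2)\hat g_t^2,v_t)$, \quad $\hat H_t=\delta I+\mathrm{Diag}(\sqrt{\hat v_t})$.
\STATE (Real step) $z_t=z_{t-1}+\eta\hat H_t^{-1}\hat m_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both theorems are expressed through the quantity
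\[
B_N(n)=\frac{\delta+G}{N}\left[\frac{6nD^2(\delta+G)}{\eta^2}+\frac{11\sigma^2}{\delta}\sum_{t=1}^N\frac1{M_t}+\frac{46GD}{\eta}\sum_{t=1}^N\beta_{1t}\right].
\]

\begin{Theorem}[Main Theorem 1]\label{thm-eg}
Under Assumptions \ref{as-basic} and \ref{as-mvi}, the output of AMSGrad-EG with $\eta\leqslant\delta/(3L)$ satisfies
\[
\E\|V(z)\|^2\leqslant B_N(d).
\]
\end{Theorem}

We compare this with the original statement.
\begin{itemize}
\item The bound in \cite[Theorem 3.1]{douli} is
\begin{equation}\label{eq-original}
\begin{aligned}
\frac{\delta+G}{N}\Bigg[&\frac{6dD^2(\delta+G)}{\eta^2}+\frac{150\sigma^2}{\delta}\sum_{t=1}^N\frac1{M_t}+\frac{48GD}{\eta}\sum_{t=1}^N\beta_{1t}\\
&+\frac{C\,dG^2(\delta+G)}{\delta^2}+\frac{108\eta^2G^2}{\delta}\sum_{t=1}^N\beta_{1t}^2\Bigg]
\end{aligned}
\end{equation}
with $C=12$. The first three terms already dominate $B_N(d)$. The additional hypothesis $\|V(z;\xi)\|_\infty\leqslant\delta$ made there is not needed.

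\item The proof in \cite{douli} gives slightly less than its statement. It uses $\eta\leqslant\delta/(5L)$, and in one place bounds $\|z_t-z^*\|$ by $D$ rather than $2D$. Its computation also yields $108G^2$ where \eqref{eq-original} has $108\eta^2G^2$. Theorem \ref{thm-eg} shows that the statement holds as printed.

\item If $\sum_t\beta_{1t}<\infty$, then $\E\|V(z)\|^2\leqslant\varepsilon^2$ after $O(d\varepsilon^{-2})$ iterations with batches of size $O(\varepsilon^{-2})$. This recovers the complexities $O(d\varepsilon^{-4})$ in the stochastic case and $O(d\varepsilon^{-2})$ in the deterministic case.
\end{itemize}

\subsection{Extra Gradient AMSGrad with Dual Rate Decay}

The second theorem requires the MVI inequality for the minimizing player only.

\begin{Assumption}[One-sided MVI condition]\label{as-one}
Some $z^*=(x^*,y^*)$ satisfies $\ip{V_x(x,y)}{x-x^*}\leqslant0$ for all $(x,y)$.
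\end{Assumption}

AMSGrad-EG-DRD is Algorithm \ref{alg} with the $y$-part of both steps divided by $\sqrt t$. With superscripts denoting blocks,
\[
\hat y_t=y_{t-1}+\frac{\eta}{\sqrt t}(H_t^y)^{-1}m_t^y,\qquad
y_t=y_{t-1}+\frac{\eta}{\sqrt t}(\hat H_t^y)^{-1}\hat m_t^y.
\]

\begin{Theorem}[Main Theorem 2]\label{thm-drd}
Under Assumptions \ref{as-basic} and \ref{as-one}, the output of AMSGrad-EG-DRD with $\eta\leqslant\delta/(3L)$ satisfies
\[
\E\|V_x(z)\|^2\leqslant B_N(n_1)+\frac{G^2(\delta+G)(1+\log N)}{4\delta N}.
\]
\end{Theorem}

The bound in \cite[Theorem 3.2]{douli} is \eqref{eq-original} with $C=15+3\log N$. Its fourth term dominates our logarithmic term, because $d(\delta+G)/\delta\geqslant1$. Theorem \ref{thm-drd} therefore implies it, together with the complexities $\widetilde O(d\varepsilon^{-4})$ and $\widetilde O(d\varepsilon^{-2})$.

\appendix

\section{Proof for the Convergence of AMSGrad-EG and AMSGrad-EG-DRD}\label{app-proof}

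For AMSGrad-EG-DRD, put $n=n_1$ and $\rho_t=G^2/(\delta t)$. For AMSGrad-EG, let $x$ denote the whole vector $z$ and $V_x$ the whole field $V$, leave the $y$-block empty, and put $n=d$ and $\rho_t=0$. Assumption \ref{as-mvi} then becomes Assumption \ref{as-one}.

Averaging preserves norm bounds, so all gradients and momenta have norm at most $G$. The entries of $v_1,\hat v_1,v_2,\ldots$ are nondecreasing and lie in $[0,G^2]$. Hence, for both algorithms,
\begin{equation}\label{eq-basic}
\delta I\preceq H_1\preceq\hat H_1\preceq H_2\preceq\cdots\preceq(\delta+G)I,
\qquad
\|\hat y_t-y_{t-1}\|^2\leqslant\eta^2\rho_t/\delta.
\end{equation}

Fix $t$. Let $p,g,m,\hat g,\hat m,H,\hat H$ be the $x$-blocks of $\hat m_{t-1},g_{t-1},m_t,\hat g_t,\hat m_t,H_t,\hat H_t$. Write $|w|=\|w\|_{H^{-1}}$ and
\[
a=V_x(z_{t-1}),\quad b=V_x(\hat z_t),\quad e=m-a,\quad
\beta=\beta_{1t},\quad s=\frac{\sigma^2}{\delta M_t},\quad Q=\frac{GD}{\eta}.
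\]
Since $|w|^2\leqslant\|w\|^2/\delta$, both $\E|g-a|^2$ and $\E|\hat g-b|^2$ are at most $s$. We first bound the gradient $a$ and the momentum error $e$.

\begin{Lemma}\label{lem-momentum}
$\|H^{-1}a\|\leqslant 2D/(3\eta)$ and $\E|e|^2\leqslant s+4\beta Q$.
\end{Lemma}

\begin{proof}
Let $u=V_x(x^*,y_{t-1})$. Assumption \ref{as-one} gives $\ip{V_x(x^*+\tau u,y_{t-1})}{u}\leqslant0$ for $\tau>0$, and letting $\tau\to0$ shows that $u=0$. Thus $\|a\|=\|a-u\|\leqslant2LD$. The first claim follows because $L/\delta\leqslant1/(3\eta)$.

If $t=1$ then $p=0$. Otherwise $|p|^2\leqslant\ip{p}{(\hat H^x_{t-1})^{-1}p}=\ip{p}{x_{t-1}-x_{t-2}}/\eta\leqslant2Q$. In either case,
\[
|p-a|^2=|p|^2+\ip{a-2p}{H^{-1}a}\leqslant2Q+3G\cdot\frac{2D}{3\eta}=4Q.
\]
The second claim follows from $e=\beta(p-a)+(1-\beta)(g-a)$ and the convexity of $|\cdot|^2$.
\end{proof}

The next lemma is the one-step inequality.

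\begin{Lemma}\label{lem-step}
Let $\Delta_t=\eta^{-2}\big(\|x_t-x^*\|_{\hat H}^2-\|x_{t-1}-x^*\|_{\hat H}^2\big)$. Then
\[
\E\big[|a|^2+\tfrac32\Delta_t\big]\leqslant11s+46\beta Q+\tfrac14\rho_t.
\]
\end{Lemma}

\begin{proof}
Put $r=(x_{t-1}-x^*)/\eta$ and $f(w)=2\ip{w}{r}+|w|^2$. Since $\hat H\succeq H$ and $f$ is convex,
\begin{equation}\label{eq-key}
\Delta_t=2\ip{\hat m}{r}+\ip{\hat m}{\hat H^{-1}\hat m}\leqslant f(\hat m)\leqslant\beta f(m)+(1-\beta)f(\hat g).
\end{equation}
Both $f$ and $b$ are determined before the second batch is drawn, and $\hat g$ has conditional mean $b$. Therefore $\E f(\hat g)=\E f(b)+\E|\hat g-b|^2\leqslant\E f(b)+s$. It remains to bound $f$ at $m$ and at $b$.

\emph{At $m$.} We have $f(m)=2\ip{m}{r+H^{-1}a}+|e|^2-|a|^2$, and $\|r+H^{-1}a\|\leqslant8D/(3\eta)$ by Lemma \ref{lem-momentum}. Hence
\begin{equation}\label{eq-m}
|a|^2+\tfrac32f(m)\leqslant8Q+\tfrac32|e|^2.
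\end{equation}

\emph{At $b$.} Assumption \ref{as-one} at $\hat z_t$ reads $\ip{b}{r+H^{-1}m}\leqslant0$, so $f(b)\leqslant|b-m|^2-|m|^2$. By the Lipschitz condition and \eqref{eq-basic},
\[
|b-a|^2\leqslant\frac{L^2}{\delta}\|\hat z_t-z_{t-1}\|^2\leqslant\frac{L^2\eta^2}{\delta^2}\big(|m|^2+\rho_t\big)\leqslant\tfrac19\big(|m|^2+\rho_t\big).
\]
Young's inequality gives $|b-m|^2\leqslant\frac32|b-a|^2+3|e|^2$, and so $f(b)\leqslant-\frac56|m|^2+3|e|^2+\frac16\rho_t$. It also gives $|a|^2\leqslant\frac54|m|^2+5|e|^2$. The terms in $|m|^2$ cancel in the combination
\begin{equation}\label{eq-b}
|a|^2+\tfrac32f(b)\leqslant\tfrac{19}2|e|^2+\tfrac14\rho_t.
\end{equation}

Add \eqref{eq-m} and \eqref{eq-b} with weights $\beta$ and $1-\beta$, and take expectations. By \eqref{eq-key},
\[
\E\big[|a|^2+\tfrac32\Delta_t\big]\leqslant8\beta Q+\tfrac{19}2\E|e|^2+\tfrac14\rho_t+\tfrac32s.
\]
Inserting $\E|e|^2\leqslant s+4\beta Q$ proves the lemma.
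\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-eg} and \ref{thm-drd}]
For $A\succeq0$ we have $\|w\|_A^2\leqslant\|w\|^2\operatorname{tr}A$. By \eqref{eq-basic},
\[
-\eta^2\sum_{t=1}^N\Delta_t
\leqslant\|x_0-x^*\|^2_{\hat H_1^x}+\sum_{t=2}^N\|x_{t-1}-x^*\|^2_{\hat H_t^x-\hat H_{t-1}^x}
\leqslant4D^2\operatorname{tr}\hat H_N^x\leqslant4nD^2(\delta+G).
\]
Sum Lemma \ref{lem-step} over $t$ and use $\|a\|^2\leqslant(\delta+G)|a|^2$ to get
\[
\frac1N\sum_{t=1}^N\E\|V_x(z_{t-1})\|^2\leqslant B_N(n)+\frac{\delta+G}{4N}\sum_{t=1}^N\rho_t.
\]
The left side is $\E\|V_x(z)\|^2$. The last sum is $0$ for AMSGrad-EG and at most $G^2(1+\log N)/\delta$ for AMSGrad-EG-DRD.
\end{proof}

\section{Restricted Domains}\label{app-domain}

This appendix is not needed for the main theorems. Suppose that the assumptions hold only on a set $\mathcal X\times\mathcal Y$ containing all the points $z_t$ and $\hat z_t$, and keep the block convention of Appendix \ref{app-proof}. If $x^*$ is interior to $\mathcal X$, the proof applies without change.

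If $x^*$ is on the boundary, the factor $\eta^2$ in the last term of \eqref{eq-original} cannot be kept. Take $\phi(x,y)=x$ on $[-D,1]\times[-1,1]$, with
\[
z_0=0,\quad z^*=(-D,0),\quad G=\delta=L=1,\quad\sigma=0,\quad\eta=10^{-3},\quad D=\eta^2.
\]
Both MVI conditions hold. Given $N$, choose the $\beta_{1t}$ so close to $1$ that all points of the run stay in $[-D,0]\times\{0\}$. The squared gradient norm is always $1$. However, \eqref{eq-original} is at most $96\eta+216\eta^2+O(N^{-1}\log N)$, which is less than $1$ for large $N$.

With that factor removed, the bound holds for boundary solutions too. Assume $\|\hat z_t\|\leqslant D$, as the proof of \cite[Lemma A.2]{douli} does. Then Lemma \ref{lem-momentum} can be skipped. Indeed,
\[
|m|^2=\ip{m}{\hat x_t-x_{t-1}}/\eta\leqslant2Q,\qquad
f(m)=\ip{m}{\hat x_t+x_{t-1}-2x^*}/\eta\leqslant4Q.
\]
Together with $|a|^2\leqslant\frac54|m|^2+5|e|^2$, these replace \eqref{eq-m} by $|a|^2+\frac32f(m)\leqslant\frac{17}2Q+5|e|^2$. Also, $e=\beta(p-g)+(g-a)$ gives $\E|e|^2\leqslant8\beta^2G^2/\delta+2s$. Inequalities \eqref{eq-key} and \eqref{eq-b} are unchanged, so
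\[
\E\big[|a|^2+\tfrac32\Delta_t\big]\leqslant\tfrac{41}2s+\tfrac{17}2\beta Q+\frac{76\beta^2G^2}{\delta}+\tfrac14\rho_t.
\]
The same summation now proves \eqref{eq-original} for both algorithms, with $108G^2$ in place of $108\eta^2G^2$.

\end{document}
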